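# Passive fault-tolerant control in discrete time: Actuator redundancy and the Caccetta–Häggkvist conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** If any $d$ of its actuators can stabilise a plant, then $d+r$ actuators suffice to survive $r$ faults, provided that the controller knows which ones have failed. We determine how many a passive controller needs in the worst case. We consider local exponential stabilisation of discrete-time control-affine systems with saturation and partial or total faults. The controller is any finite-order, time-invariant state feedback that is differentiable at the equilibrium. Among plants whose linearised input matrix has full column rank, the required number of actuators is exactly the least order of a digraph with minimum out-degree at least $d$ and no cycle of length at most $r$. It equals $d+1$ for one fault and $2d+1$ for two, and it always lies between $(d+1)(r+1)/2$ and $dr+1$. The assertion that it always equals $dr+1$ is equivalent to the Caccetta–Häggkvist conjecture. We also characterise the actuator layouts that make every plant passively tolerant, and we find the size of the smallest such layout up to a factor $O(\log\log d)$.

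## 1 Introduction

An autonomous vehicle cannot be repaired during a mission, so it carries more actuators than its task requires. How well the spare ones can be used depends on the control architecture. Active fault-tolerant control (AFTC) locates a fault and then changes the control law. Passive fault-tolerant control (PFTC) applies one fixed law in all operating modes, with no diagnosis or switching logic.

Masti, Grande, Peruffo and Fabiani [1] synthesise saturated PFTC gains for nonlinear discrete-time systems in which one actuator at a time loses part or all of its efficiency. Their algorithm either returns a gain or reports infeasibility. The second outcome leaves open whether a richer passive controller would succeed, or whether the hardware is insufficient. This raises two questions: which actuator configurations make passive tolerance possible, and what changes beyond a single fault?

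**Related work:** Stability under actuator failures is a classical subject [2]. Stoustrup and Blondel [3] showed that a fixed dynamic compensator can tolerate one total failure under natural stabilisability and detectability assumptions. Gündeş and Kabuli [4] related tolerance of an unrestricted stable perturbation in one channel to zero diagonal entries of certain closed-loop maps. Our girth condition reduces to a zero diagonal for one fault, although our perturbations are only bounded gains.

Actuator counts are known for other objectives. Ballotta and Joseph [5] select actuators so that controllability survives several faults, which does not require a common controller. Bouvier and Ornik [6] obtain a bound $2n+1$ for driftless systems in which one actuator produces uncontrolled inputs.

Our controllers feed back undelivered control effort, as in daisy-chain allocation [7] and the architecture of Zhou and Ren [8]. Our impossibility proof uses the conformal map of the scalar gain-margin problem [9], and Jensen's formula as in discrete-time sensitivity integrals [10]. The matrices that arise have been studied in communication complexity [11, 12] and network coding [13]. We know of no earlier result that links them, or the Caccetta–Häggkvist conjecture [14, 15], to the existence of feedback controllers.

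**Contribution:** We study local exponential stabilisation in discrete time under $r$ partial or total faults. Controllers are time-invariant, differentiable at the equilibrium, and of any finite order.

*i)* An actuator layout makes every plant passively tolerant if and only if it has a *backup matrix* with no cycle of length at most $r$. Otherwise, passive control can handle only a bounded amount of instability in the modes that need all control channels (Theorem 3.4).

*ii)* For plants with a full-column-rank input matrix that any $d$ actuators can stabilise, we identify the exact worst-case number of actuators (Theorem 4.2). It has order $dr$, and it equals the active count $d+r$ only if $d=1$ or $r=1$.

*iii)* Under the same rank condition, we bound what a special placement of the actuators can save (Theorem 4.5). For two faults the best layout has $\Theta(\sqrt d)$ spare actuators, against $d+1$ in general position and two for AFTC.

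The problem is stated in §2. Layouts are characterised in §3 and actuators are counted in §4. Explicit examples follow in §5.

#### Notation

$\mathbb D$ is the open unit disc and logarithms are natural. A matrix is Schur if its eigenvalues lie in $\mathbb D$. The principal submatrix of $N$ indexed by $F$ is $N_F$. The digraph of $N$ has an arc $i\to j$ of weight $N_{ji}$ whenever $N_{ji}\ne0$. Cycles are directed: a loop has length one and a pair of opposite arcs has length two. The *girth* of a digraph or matrix is the least length of a cycle, or $\infty$ if there is none. We write $x^+$ for $x(t+1)$.

## 2 Problem formulation and preliminaries

### 2.1 System description

Consider the plant

$$x^+=f(x)+g(x)v,\qquad v=\operatorname{diag}(\phi)\operatorname{sat}(u),\tag{1}$$

with state $x\in\mathbb R^n$, command $u\in\mathbb R^p$ and delivered input $v$. The maps $f,g$ are of class $\mathcal C^1$, $f(0)=0$, and the saturation thresholds are positive. Set $A=Df(0)$ and $B=g(0)$. The efficiencies belong to

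$$\Phi_r=\{\phi\in[0,1]^p:\ \phi_i\ne1\text{ for at most }r\text{ indices}\},\qquad r\ge1.$$

The fault set of [1] is $\Phi_1$. We write $\Delta=I-\operatorname{diag}(\phi)$.

A *passive controller* is a finite-dimensional system

$$\eta^+=\alpha(x,\eta),\qquad u=c(x,\eta),\tag{2}$$

where $\alpha$ and $c$ vanish and are differentiable at the origin. This includes static gains and all linear time-invariant compensators.

**Definition 2.1.** The controller is *$r$-tolerant* if the origin of (1)–(2) is locally exponentially stable for every constant $\phi\in\Phi_r$. It is *robustly $r$-tolerant* if this stability holds uniformly over all sequences $\phi(t)\in[0,1]^p$ in which at most $r$ distinct actuators are ever degraded.

Our constructions achieve the stronger property, and our lower bounds exclude the weaker one. The lower bounds do not cover time-varying controllers, which can stabilise any finite family of stabilisable linear plants [16].

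### 2.2 Actuator layouts

Actuators often act through $d$ generalised forces $Wv$, which we call channels. A *layout* is a pair $(W,Z)$, where $W\in\mathbb R^{d\times p}$ has rank $d\ge1$ and $Z$ is a subspace of $\ker W$. A plant *has this layout* if, in suitable linear coordinates $x=(x_a,x_s)$,

$$A=\begin{bmatrix}A_a&0\\ *&A_s\end{bmatrix},\qquad B=\begin{bmatrix}B_0W\\ B_s\end{bmatrix},\qquad \ker B=Z,\tag{3}$$

with $(A_a,B_0)$ stabilisable and $A_s$ Schur.

Thus $Z$ consists of the input combinations that leave no trace in the linearised state. The case $Z=\{0\}$ means $\operatorname{rank}B=p$. It holds, for instance, when each actuator has its own measured state.

Let $\Lambda$ be the set of distinct eigenvalues of $A_a$ with $|\lambda|>1$ and geometric multiplicity $d$. These modes need all $d$ channels. We call

$$h=\sum_{\lambda\in\Lambda}\log|\lambda|$$

the *entropy per channel*. A basic example consists of $d$ identical axes with distinct real poles $\lambda_k>1$:

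$$A_a=\operatorname{diag}(\lambda_1,\dots,\lambda_m)\otimes I_d,\qquad B_0=\mathbf 1_m\otimes I_d,\qquad x_s^+=B_sv,\tag{4}$$

where $\ker B_s=Z$. Here $h=\sum_k\log\lambda_k$.

Define the nonempty affine space

$$\mathcal N=\{N\in\mathbb C^{p\times p}:\ WN=W,\ \ Nz=0\text{ for all }z\in Z\}.$$

**Definition 2.2.** An *$r$-backup matrix* is a real matrix in $\mathcal N$ of girth greater than $r$.

In terms of the columns of $W$, the identity $WN=W$ reads $w_i=\sum_jN_{ji}w_j$. The out-neighbours of actuator $i$ can therefore replace it. The girth condition forbids a circular chain of replacements among $r$ or fewer actuators.

### 2.3 Reformulation as an interpolation problem

**Lemma 2.3.** Let $\delta\in(0,1]$. Suppose that a passive controller locally exponentially stabilises a plant with layout $(W,Z)$ for every constant $\phi\in\Phi_r\cap[1-\delta,1]^p$. Then there is a holomorphic map $T:\mathbb D\to\mathbb C^{p\times p}$ such that:

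(a) $T(0)=0$;

(b) $\det(I-\Delta T(\zeta))\ne0$ for all these $\phi$ and all $\zeta\in\mathbb D$;

(c) $T(1/\lambda)\in\mathcal N$ for all $\lambda\in\Lambda$.

**Proof.** The closed-loop Jacobian at the origin is $\mathcal A-\mathcal B\Delta\mathcal C$, where $\mathcal A$ is the nominal Jacobian, $\mathcal B=[B^\top\ 0]^\top$ and $\mathcal C=Dc(0)$. Exponential stability bounds the derivative of the $t$-th closed-loop iterate at the origin by a decaying exponential. Hence these Jacobians are Schur. Set

$$T(\zeta)=-\zeta\,\mathcal C(I-\zeta\mathcal A)^{-1}\mathcal B,\qquad X(\zeta)=[I\ \ 0](I-\zeta\mathcal A)^{-1}\mathcal B.$$

Both maps are holomorphic on $\mathbb D$, (a) holds, and $T(\zeta)$ vanishes on $Z$. Property (b) follows from

$$\det\big(I-\zeta(\mathcal A-\mathcal B\Delta\mathcal C)\big)=\det(I-\zeta\mathcal A)\det(I-\Delta T(\zeta)).$$

The first block row of $\mathcal A$ is $[A\ \ 0]+B\mathcal C$, so

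$$(I-\zeta A)X(\zeta)=B(I-T(\zeta)).\tag{5}$$

For $\lambda\in\Lambda$, let the $d$ rows of $Y$ be a basis of the corresponding left eigenspace of $A_a$. Multiplying (5) by $[Y\ \ 0]$ at $\zeta=1/\lambda$ gives $YB_0W(I-T(1/\lambda))=0$. By the Hautus test, $YB_0$ is invertible. This proves (c). ∎

### 2.4 Handling nonlinearity and saturation

**Lemma 2.4.** Fix a linear controller. For each set $F$ with $|F|\le r$, consider the closed-loop Jacobians for all $\phi\in[0,1]^p$ with $\phi_i=1$ outside $F$. Suppose that, in a common basis depending on $F$, they are block lower triangular with Schur diagonal blocks independent of $\phi$. Then the controller is robustly $r$-tolerant.

**Proof.** Fix $F$. For each diagonal block, choose a quadratic norm in which it contracts. The off-diagonal blocks are bounded, and rapidly decreasing weights on the successive blocks make them arbitrarily small. All the Jacobians therefore contract one quadratic norm by a common factor.

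Near the origin the saturation is inactive, and the nonlinear remainder is $o(\|(x,\eta)\|)$ uniformly in $\phi$. The nonlinear closed loop thus contracts this norm on a small invariant ellipsoid. It remains to intersect the finitely many ellipsoids obtained as $F$ varies. ∎

## 3 Characterisation of tolerant layouts

### 3.1 Synthesis from a backup matrix

**Lemma 3.1.** If $(W,Z)$ has an $r$-backup matrix, then every plant with this layout has a robustly $r$-tolerant linear controller of order at most $np$.

**Proof.** Let $N$ be a backup matrix and put $B_a=B_0W$, so that $B_aN=B_a$. Since $N$ vanishes on $\ker B$, we can write $N=RB$. Choose any $K$ such that $A_a+B_aK$ is Schur.

Let $z^\ell-a_1z^{\ell-1}-\dots-a_\ell$ be the minimal polynomial of $A_a$. Define $C_0=I$ and $C_k=A_aC_{k-1}-a_kI$, so that $C_\ell=0$. The controller has states $\eta,\sigma_2,\dots,\sigma_\ell\in\mathbb R^p$ and is given by

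$$\begin{aligned}
\sigma_1&=\eta-Rx,& \xi&=x_a+\sum_{k=1}^{\ell}C_{k-1}B_a\sigma_k,& u&=K\xi+\sum_{k=1}^{\ell}a_k\sigma_k,\\
\eta^+&=R(Ax+Bu),& \sigma_{k+1}^+&=\sigma_k\quad(1\le k<\ell).
\end{aligned}\tag{6}$$

The variables $(\xi,\sigma_1,\dots,\sigma_\ell,x_s)$ are linear coordinates for the closed loop. Along the linearisation $x^+=Ax+B(I-\Delta)u$, we have $\sigma_1^+=N\Delta u$. Consequently,

$$\xi^+=A_ax_a+B_aK\xi+(B_aN-B_a)\Delta u+\sum_{k=1}^{\ell}(a_kI+C_k)B_a\sigma_k=(A_a+B_aK)\xi.$$

Group the $j$-th entries of $\sigma_1,\dots,\sigma_\ell$ into one block. This block is a nilpotent shift register driven by $\sum_{i\in F}N_{ji}(1-\phi_i)u_i$, where $F$ is the fault set. Moreover, $u_i$ depends only on $\xi$ and on register $i$.

The digraph of $N_F$ is acyclic. Order the blocks as follows: $\xi$, the registers in $F$ in topological order, the other registers, and $x_s$. Lemma 2.4 then applies. ∎

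### 3.2 The obstruction

The entries of $T$ can be arbitrarily large, since the controller is arbitrary. We therefore work with principal minors. Let $\mathcal F$ be the family of sets $F\subseteq\{1,\dots,p\}$ with $1\le|F|\le r$, and define

$$\mu(N)=\big(\det(I-\delta N_F)\big)_{F\in\mathcal F}.$$

**Lemma 3.2.** Let $T$ be holomorphic on $\mathbb D$ and satisfy Lemma 2.3(a),(b). Set $m_F=\det(I-\delta T_F)$ and $m_\emptyset=1$. For $i\in F\in\mathcal F$, there is a holomorphic $\omega$ with $|\omega(\zeta)|\le|\zeta|$ such that

$$\frac{m_F}{m_{F\setminus\{i\}}}=\Big(\frac{1+\omega}{1-\omega}\Big)^2.\tag{7}$$

Moreover, the mean of $\log^+|m_F|$ on any circle $|\zeta|=s<1$ is at most $|F|\log4$.

**Proof.** Give the loss $\delta$ to the actuators in $F\setminus\{i\}$ and the loss $\theta\delta$ to actuator $i$. The determinant in (b) is affine in $\theta$, so

$$(1-\theta)m_{F\setminus\{i\}}+\theta m_F\ne0\qquad\text{for all }\theta\in[0,1].$$

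The ratio $\beta=m_F/m_{F\setminus\{i\}}$ is therefore holomorphic and omits $(-\infty,0]$, and $\beta(0)=1$. Hence $\omega=(\sqrt\beta-1)/(\sqrt\beta+1)$ maps $\mathbb D$ into itself and fixes $0$. Schwarz's lemma gives the first claim.

Since $|1\pm\omega|\le2$, we have $\log^+|\beta|\le\log(4/|1-\omega|^2)$. The right-hand side is harmonic and has mean $\log4$. Finally, $m_F$ is a product of $|F|$ such ratios. ∎

The next lemma turns the absence of a backup matrix into a polynomial relation among these minors. The link between principal minors and cycle products is classical (see [17]), as is the diagonal scaling in the proof [18].

**Lemma 3.3.** If $(W,Z)$ has no $r$-backup matrix, there is a polynomial $q$ with $q(\mathbf 1)=1$ and $q(\mu(N))=0$ for all $N\in\mathcal N$.

**Proof.** By Chevalley's theorem, the polynomial image $\mu(\mathcal N)$ is constructible. Its Euclidean and Zariski closures therefore coincide. If $q$ does not exist, there are thus $N^\nu\in\mathcal N$ with $\mu(N^\nu)\to\mathbf 1$. We construct a backup matrix from this possibly unbounded sequence.

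The expansion $\det(I-\delta N_F)=\sum_{G\subseteq F}(-\delta)^{|G|}\det N_G$ and induction on $|F|$ give

$$\det N^\nu_F\to0\qquad\text{for all }F\in\mathcal F.\tag{8}$$

Pass to a subsequence along which each entry either tends to zero or stays bounded away from zero. Let $E$ be the digraph formed by the entries of the second kind.

*The girth of $E$ exceeds $r$.* Suppose that $E$ has a cycle with vertex set $F\in\mathcal F$. Let $\kappa_\nu$ be the largest geometric mean of the absolute weights along a cycle of $N^\nu_F$. Then $\kappa_\nu$ is bounded away from zero.

For $j\in F$, let $D_j$ be the largest absolute product of weights along a walk of $N_F^\nu/\kappa_\nu$ ending at $j$, with the empty walk counting as $1$. This is finite because no cycle has absolute product above $1$. Extending a walk by one arc shows that $D_i|N^\nu_{ji}|/\kappa_\nu\le D_j$. With $D=\operatorname{diag}(D_j)$, the matrix

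$$M^\nu=D^{-1}N_F^\nu D/\kappa_\nu$$

has entries of modulus at most $1$, and it has a cycle whose weights all have modulus $1$. By (8), its principal minors tend to zero.

A subsequence of $M^\nu$ thus converges to a matrix that has a cycle and whose principal minors all vanish. But a shortest cycle has no chord. The principal minor on its vertices is, up to sign, the nonzero product of its weights. This is a contradiction.

*Some member of $\mathcal N$ is supported on $E$.* Project $\mathcal N$ onto the entries outside $E$. The image is an affine subspace, hence closed, and the projections of $N^\nu$ tend to $0$. So the image contains $0$. The real part of a preimage of $0$ is an $r$-backup matrix. ∎

### 3.3 The dichotomy

Call a layout *$r$-tolerant* if every plant with that layout has an $r$-tolerant passive controller.

**Theorem 3.4.** A layout $(W,Z)$ is $r$-tolerant if and only if it has an $r$-backup matrix. More precisely:

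(a) If it has one, every plant with this layout has a robustly $r$-tolerant linear controller of order at most $np$.

(b) If it has none, then for each $\delta\in(0,1]$ there is a finite $H=H(W,Z,r,\delta)$ with the following property. For any plant with this layout and $h>H$, no passive controller gives local exponential stability for all constant $\phi\in\Phi_r\cap[1-\delta,1]^p$.

**Proof.** Part (a) is Lemma 3.1. For (b), take $q$ from Lemma 3.3. Let $\|q\|_1$ be the sum of the moduli of its coefficients, and set

$$H=\log\|q\|_1+(\deg q)(\log4)\sum_{F\in\mathcal F}|F|.$$

Suppose that a controller exists, and take $T$ from Lemma 2.3. The holomorphic function $\psi=q\circ\mu\circ T$ satisfies $\psi(0)=1$ and vanishes at $1/\lambda$ for each $\lambda\in\Lambda$. Also,

$$\log|\psi|\le\log\|q\|_1+(\deg q)\sum_{F\in\mathcal F}\log^+|m_F|.$$

For $s<1$ close to $1$, Jensen's formula and Lemma 3.2 give

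$$\sum_{\lambda\in\Lambda}\log(s|\lambda|)\le\frac1{2\pi}\int_0^{2\pi}\log|\psi(se^{\mathrm i\theta})|\,d\theta\le H.$$

Letting $s\to1$ yields $h\le H$, which proves (b). The plants (4) have arbitrarily large $h$, so the equivalence follows. ∎

**Remark 3.5 (Stable plants).** The dichotomy also governs convergence rates. Controller (6) keeps its nominal poles under every constant fault in $\Phi_r$. Suppose instead that there is no backup matrix, and let $A_a=aI_d$ and $B_0=I_d$. Lemma 2.3 does not use the stability of $A_s$, so the proof applies after dividing the linearised closed loop by any $\rho>0$. It shows that every passive controller has worst-case spectral radius at least $|a|e^{-H}$, even when $|a|<1$.

**Remark 3.6 (Nearly identical axes).** The obstruction leaves a trace under perturbation. Take a plant as in (b) with $Z=\{0\}$. Let plants with linearisations $(A^\nu,B^\nu)\to(A,B)$ have $r$-tolerant controllers, with maps $T^\nu,X^\nu$ defined as above. Then $\sup_{\mathbb D}\|T^\nu\|\to\infty$.

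Otherwise a subsequence converges locally uniformly, and Hurwitz's theorem preserves Lemma 2.3(b). By (5), the $X^\nu$ converge on circles that avoid the reciprocal eigenvalues of $A$, and hence inside them. So (5) holds in the limit, and again $h\le H$.

**Remark 3.7 (The rank condition).** If $Z=\ker W$, every $N\in\mathcal N$ has the form $RW$ with $WR=I_d$. Its trace is $d$, so it has a loop, and the layout is not even $1$-tolerant. Some information beyond the generalised forces is therefore necessary. From now on we take the most favourable case, $Z=\{0\}$.

## 4 Minimal actuator redundancy

### 4.1 Plants that any $d$ actuators can stabilise

For $p\ge d\ge1$, let $\mathcal P(p,d)$ be the class of plants (1) with $\operatorname{rank}B=p$ whose linearisation is stabilisable from every set of $d$ actuators. If the fault set is known, $p\ge d+r$ suffices throughout this class, and the plants (4) show that it is necessary.

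Let $\gamma(d,r)$ be the least order of a digraph with minimum out-degree at least $d$ and girth greater than $r$. Such digraphs exist for every larger order, since one can add vertices with no incoming arcs.

Caccetta and Häggkvist [14] conjectured that a loopless digraph of order $p$ and minimum out-degree at least $d$ has girth at most $\lceil p/d\rceil$. The following bounds are known; see [15] for a survey.

**Lemma 4.1.** The girth of such a digraph is at most $2p/(d+1)$ [19] and at most $\lceil p/d\rceil+73$ [20]. It is at most $\lceil p/d\rceil$ if $d\le5$ [14, 21, 22] or $p\ge2d^2-3d+1$ [23].

**Theorem 4.2.** Every plant in $\mathcal P(p,d)$ has an $r$-tolerant passive controller if and only if

$$p\ge\gamma(d,r).$$

In that case, the controller can be chosen linear, robustly $r$-tolerant and of order $np$. Otherwise, for any $\varepsilon>0$ and $\delta\in(0,1]$, the class contains a linear plant of spectral radius below $1+\varepsilon$ that no passive controller locally exponentially stabilises for all constant $\phi\in\Phi_r\cap[1-\delta,1]^p$.

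**Proof.** *Sufficiency.* Choose a digraph on the actuators with minimum out-degree at least $d$ and girth greater than $r$. For each $i$, choose $K_i$ with $A+BK_i$ Schur and with nonzero rows only at out-neighbours of $i$. Let $K_0$ be any stabilising gain. Write $b_i$ for the columns of $B$ and $l_i$ for the rows of a left inverse of $B$. With states $\eta_1,\dots,\eta_p\in\mathbb R^n$, define

$$\xi_i=\eta_i+b_il_ix,\qquad \xi_0=x-\sum_{i=1}^p\xi_i,\qquad u=\sum_{i=0}^pK_i\xi_i,$$

$$\eta_i^+=(A+BK_i)\xi_i-b_il_i(Ax+Bu).$$

In the coordinates $(\xi_0,\dots,\xi_p)$, the linearised closed loop is

$$\xi_0^+=(A+BK_0)\xi_0,\qquad \xi_i^+=(A+BK_i)\xi_i-(1-\phi_i)b_iu_i.$$

The command $u_i$ depends only on $\xi_0$ and on the $\xi_j$ with $j\to i$. Given a fault set $F$, list first $\xi_0$, then the blocks outside $F$, and then those in $F$ in topological order. Lemma 2.4 applies.

*Necessity.* Let $p<\gamma(d,r)$. Take any $W$ in *general position*, meaning that every $d$ of its columns are independent. Suppose that $N$ is an $r$-backup matrix. Then $w_i=\sum_{j\ne i}N_{ji}w_j$. This sum has at least $d$ nonzero coefficients, since otherwise a set of at most $d$ columns would be dependent. The digraph of $N$ thus has minimum out-degree at least $d$ and girth greater than $r$, contradicting $p<\gamma(d,r)$.

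Theorem 3.4(b) therefore provides a bound $H$. Take the plant (4) with $B_s=I_p$ and with enough distinct poles in $(1+\varepsilon/2,1+\varepsilon)$ to make $h>H$. It belongs to $\mathcal P(p,d)$ by the Hautus test. ∎

**Corollary 4.3.** The threshold in Theorem 4.2 satisfies

$$\max\Big\{\frac{(d+1)(r+1)}2,\ d(r-73)\Big\}\le\gamma(d,r)\le dr+1.$$

It equals $dr+1$ if $r\le2$, $d\le5$ or $r\ge2d-2$. It exceeds $d+r$ exactly when $d,r\ge2$. It equals $dr+1$ for all $d,r$ if and only if the Caccetta–Häggkvist conjecture holds.

**Proof.** For the upper bound, use the standard digraph on $\mathbb Z_{dr+1}$ with arcs $i\to i+1,\dots,i+d$. A nonempty sum of at most $r$ steps lies between $1$ and $dr$, so the girth exceeds $r$.

The lower bounds follow from Lemma 4.1. So do the cases $d\le5$ and $r\ge2d-2$, on taking $p=dr$. The case $r=1$ is immediate. For $r=2$, counting arcs gives $pd\le p(p-1)/2$.

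The first lower bound exceeds $d+r$ by $(d-1)(r-1)/2$, while $dr+1=d+r$ if $d=1$ or $r=1$. Finally, the conjecture says precisely that $p\le dr$ forces a cycle of length at most $r$. ∎

### 4.2 Optimal placement

The necessity proof applies to every layout in general position. Special layouts can do better, because an actuator may then have fewer than $d$ backups. Let $\pi(d,r)$ be the least $p$ for which some layout $(W,\{0\})$ with $d$ channels is $r$-tolerant.

Call $\dim\ker(I-N)$ the *capacity* of $N$. By Theorem 3.4, $\pi(d,r)$ is the least size of a real matrix with girth greater than $r$ and capacity at least $d$. Indeed, any $d$ independent left fixed vectors of $N$ can serve as the rows of $W$.

**Lemma 4.4.** (a) [12, Th. 5.1] For each $k\ge1$ there is a rational matrix $S$ of size $\binom{k+1}2$ and rank $k$, with nonzero diagonal and $S_{ij}S_{ji}=0$ for $i\ne j$.

(b) [24] Let $\tau\ge16$. Suppose that every fractional packing of cycles in a digraph, with load at most $1$ on each vertex, has total weight at most $\tau$. Then some set of $O(\tau\log\tau\log\log\tau)$ vertices meets all cycles.

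**Theorem 4.5.** The following bounds hold, where $c_0>0$ is an absolute constant:

(a) $\pi(d,r)\ge d+\sqrt{(r-1)d}$;

(b) $d+\sqrt d\le\pi(d,2)\le d+\sqrt{2d}+2$;

(c) for $d\ge16$ and all $r\ge1$,

$$\max\Big\{d,\ \frac{c_0\,dr}{\log d\,\log\log d}\Big\}\le\pi(d,r)\le6d+\frac{25\,dr}{\log d}.$$

For $r=2$, the rank inequality behind (a) is due to [11]. Its extension uses a dimension count in the spirit of [25]. In (c), the product operation comes from [13], and Lemma 4.4(b) is used as in index coding [26].

**Proof.** Let $N$ have size $p=d+s$, girth greater than $r$ and capacity at least $d$. Then $S=I-N$ has unit diagonal and rank at most $s$. A principal submatrix of $S$ on an acyclic vertex set is invertible, since it is triangular after a permutation. In particular, $p>r$ and $s\ge r$.

*(a)* Assume $r\ge2$. Write $S_{ij}=v_i^\top u_j$ with $u_i,v_i\in\mathbb R^s$. Set $P_i=u_iv_i^\top$ and $M(y)=\sum_jy_jP_j$ for $y\in\mathbb C^p$. By the girth condition,

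$$\operatorname{tr}(P_{i_1}\cdots P_{i_r})=S_{i_1i_2}\cdots S_{i_ri_1}$$

vanishes unless all the indices agree. Hence $\operatorname{tr}(P_iM(y)^{r-1})=y_i^{r-1}$. The matrices $M(y)$ thus form a $p$-dimensional subspace that meets the cone $\{M:M^{r-1}=0\}$ only at $0$.

Split $s$ into integers $s_1\ge\dots\ge s_{r-1}$ that are as equal as possible. The cone contains the nilpotent matrices whose successive kernel dimensions increase by these integers. They form a conjugacy class of codimension $\sum_ks_k^2$ in $\mathbb C^{s\times s}$, this being the dimension of the centraliser. The affine dimension theorem now gives

$$p\le\sum_{k=1}^{r-1}s_k^2\le\frac{s^2}{r-1}+\frac{r-1}4.\tag{9}$$

Since $p=d+s$ and $s\ge r$, we obtain $s^2\ge(r-1)d$.

*(b)* The lower bound is (a). For the upper bound, apply Lemma 4.4(a) with $k=\lceil\sqrt{2d}\rceil+1$, so that $\binom{k+1}2\ge d+k$. Take a principal submatrix of size $d+k$ and scale its rows to obtain a matrix $S'$ with unit diagonal. Then $I-S'$ has girth greater than $2$ and capacity at least $d$.

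*(c), lower bound.* A fractional cycle packing in the digraph of $N$ has weight at most $p/(r+1)$. A set meeting all cycles has at least $d$ vertices, since its complement indexes an invertible submatrix of $S$. Apply Lemma 4.4(b) with $\tau=16p/(r+1)$. Either $\tau\ge d$ or $d=O(\tau\log d\log\log d)$, and both cases give the bound.

*(c), upper bound.* We use two operations on matrices with zero diagonal.

- The *product* of $N$ and $N'$ is $I-(I-N)\otimes(I-N')$. Under this operation the sizes multiply, as do the ranks of $I-N$ and $I-N'$. A cycle of the product projects to a nontrivial closed walk in some factor, so the girth is at least the smaller of the two girths.
- The *$k$-fold stretch* replaces each vertex by a directed path of $k$ vertices with unit weights. Old arcs enter at the first vertex and leave from the last. Size and girth are multiplied by $k$. Capacity is unchanged, because a fixed vector is constant along each path.

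Let $N_0=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, and let $N_{j+1}$ be the $4$-fold stretch of the product of $N_j$ with itself. By induction, $N_j$ has size $8^{2^j}/4$ and girth at least $2\cdot4^j$. Its ratio $\epsilon_j$ of capacity to size satisfies

$$\epsilon_0=\tfrac12,\qquad \epsilon_{j+1}=\tfrac12\epsilon_j\big(1-\tfrac12\epsilon_j\big).$$

Thus $\epsilon_j\le2^{-j-1}$, and in turn

$$\epsilon_j\ge2^{-j-1}\Big(1-\sum_{i\ge0}2^{-i-2}\Big)=2^{-j-2}.$$

Choose the largest $j$ with $8^{4^j}\le d$, so that $2\cdot4^j>\log d/(2\log8)$. The product of $2^j$ copies of $N_j$ has size at most $d$. Its ratio of capacity to size is at least $1-e^{-1/4}>1/5$. A direct sum of copies of this product, of total size between $5d$ and $6d$, has capacity at least $d$.

Stretch this sum by $\lfloor r/(2\cdot4^j)\rfloor+1$. The girth then exceeds $r$, and the size is at most $6d+12(\log8)\,dr/\log d$. Since $12\log8<25$, the proof is complete. ∎

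## 5 Case study: two faults on two or three axes

Consider $x_a^+=\lambda x_a+Wv$ with $\lambda>1$ and $x_s^+=v$. The controller can compute the undelivered effort $e=u-v$ of the previous step.

### 5.1 Two axes and four actuators

With $d=2$ and $p=4$ in general position, the plant remains controllable after any two faults. Nevertheless, *for $\lambda\ge28$ there is no $2$-tolerant passive controller, whatever the rank-two matrix $W$.*

Suppose that there is one. Take $T$ from Lemma 2.3 with $\delta=1$, and set $S=I-T(1/\lambda)$. Then $\operatorname{rank}S\le2$ and $S_{ii}\ne0$. Write $S_{ij}=v_i^\top u_j$ with $u_i,v_i\in\mathbb C^2$, and put $P_i=u_iv_i^\top/S_{ii}$.

The four traceless $2\times2$ matrices $P_i-\frac12I$ are linearly dependent, so their Gram matrix for the trace form is singular. This Gram matrix equals $I-\frac12\mathbf 1\mathbf 1^\top+E$, where

$$E_{ii}=0,\qquad E_{ij}=1-\frac{m_{\{i,j\}}}{m_{\{i\}}m_{\{j\}}}(1/\lambda)\quad(i\ne j).$$

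The $4\times4$ matrix $I-\frac12\mathbf 1\mathbf 1^\top$ is orthogonal. Hence $\|E\|_2\ge1$, and some $|E_{ij}|$ is at least $1/3$.

On the other hand, $1-E_{ij}$ is a quotient of two ratios of the form (7). At $\zeta=1/\lambda$, the logarithm of each has modulus at most $2\log\frac{\lambda+1}{\lambda-1}$. Therefore

$$|E_{ij}|\le(29/27)^4-1<1/3,$$

a contradiction.

### 5.2 Two axes and five actuators

Take $w_i=(\cos\frac{2\pi i}5,\sin\frac{2\pi i}5)^\top$ for $i\in\mathbb Z_5$. The identities $w_i=2\cos(\frac{2\pi}5)\,w_{i+1}-w_{i+2}$ define a $2$-backup matrix $N$. With $K=-\frac{2\lambda}5W^\top$, controller (6) becomes

$$u(t)=-\tfrac{2\lambda}5W^\top\big(x_a(t)+We(t-1)\big)+\lambda Ne(t-1).$$

Suppose that the saturation is inactive and that two actuators have arbitrary time-varying efficiencies. For $t\ge1$ we have $x_a(t)=-We(t-1)$ and $e(t)=\lambda\Delta(t)Ne(t-1)$. Since $N$ is acyclic on the fault set, $e(t)=0$ for $t\ge2$. Hence $x_a$ vanishes after three steps, for every $\lambda$.

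### 5.3 Three axes

For $d=3$, a $2$-tolerant layout in general position needs seven actuators. Six suffice if they point along the edges of a tetrahedron. Let $a_1,a_2,a_3$ be a basis and set $b_i=a_{i+1}-a_i$, with indices modulo $3$. Then

$$a_i=a_{i+1}-b_i,\qquad b_i=a_{i+1}-a_{i+2}-b_{i+2},$$

and no two actuators back up each other. This realises the parameters of Lemma 4.4(a) with $k=3$. Five actuators never suffice, because (9) would require $5\le2^2$.

## 6 Conclusion

For discrete-time plants with a full-column-rank input matrix, passive control tolerates one fault with no more actuators than active control. With several faults and several control channels, the worst-case requirement grows from $d+r$ to order $dr$. No improvement in the synthesis of smooth time-invariant controllers can close this gap, and for $r\ge\log d$ special placement saves only a nearly logarithmic factor.

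The exact count $dr+1$ in all cases remains open, since it is the Caccetta–Häggkvist conjecture. Our lower bounds use partial faults and the one-step delay $T(0)=0$, so they do not settle total outages alone or continuous-time state feedback. Sharp values of $H$ and the largest attainable domains of attraction also remain to be found.
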